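# Alternating Minimization for Structured Multi-Response Regression When the Likelihood Has No Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization (AltMin) fits a multi-response linear model by re-estimating the noise covariance from residuals and refitting the coefficients. Existing guarantees require the sample size to exceed the squared Gaussian width of the parameter structure, although least squares needs $m$ times fewer samples when there are $m$ responses. We ask what AltMin does in between. For Gaussian designs and convex constraints in the proportional limit, we show that the likelihood is unbounded in this range and that the covariance iterates can collapse to a singular matrix. Nevertheless, unmodified AltMin, started from least squares or from any point independent of the data, comes within a constant factor of an oracle that knows the covariance and receives just under half of the samples. The bound holds at all iterations simultaneously. The fraction one half is sharp, and so is the rate at which the constant grows as the fraction approaches one half. We also locate the onset of collapse, and show that initializations depending on the data can fail permanently.

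## 1 Introduction

We study the pooled linear model with $m$ responses,

$$y = X\theta_*+\eta,\qquad \operatorname{Cov}(\eta)=\Sigma_*, \tag{1}$$

where $y\in\mathbb R^m$, $X\in\mathbb R^{m\times p}$, and $\Sigma_*$ is unknown. The structure of $\theta_*$ is described by a feasible set $\mathcal R=\{\theta: f(\theta)\le f(\theta_*)\}$. Given $n$ observations, the Gaussian maximum likelihood estimator (MLE) solves

$$\min_{\theta\in\mathcal R,\ \Sigma\succ0}\ \frac1{2n}\sum_{i=1}^n\big\|\Sigma^{-1/2}(y_i-X_i\theta)\big\|_2^2+\frac12\log|\Sigma|. \tag{2}$$

AltMin, which goes back to Oberhofer and Kmenta [12], alternates the two partial minimizers

$$\hat\Sigma(\theta)=\frac1n\sum_{i=1}^n(y_i-X_i\theta)(y_i-X_i\theta)^T,\qquad \hat\theta(\Sigma)\in\operatorname*{argmin}_{\theta\in\mathcal R}\operatorname{Tr}\big(\Sigma^{-1}\hat\Sigma(\theta)\big). \tag{3}$$

Its iterates are $\hat\Sigma_{(t)}=\hat\Sigma(\hat\theta_{(t-1)})$ and $\hat\theta_{(t)}=\hat\theta(\hat\Sigma_{(t)})$.

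Let $w$ be the Gaussian width of the feasible directions at $\theta_*$. Jain and Tewari [10] analyzed AltMin with a fresh sample in each iteration. Chen and Banerjee [3] treated a related procedure for general norms under the same assumption, and Ha and Barber [9] studied a low-rank multi-task model. The closest work is that of Chen and Banerjee [4], who removed resampling and allowed arbitrary initializations. They need $n$ to exceed $\max\{m,w^4/m\}$ times the squared condition number of $\Sigma_*$.

All of these guarantees for (1) require at least $n\gtrsim w^2$. However, each observation supplies $m$ equations, and constrained ordinary least squares (OLS) has bounded error as soon as $n/w^2$ exceeds $1/m$. The experiments in [4] also suggest that AltMin works below $w^2$. They use $n\le80$ with sparsity $s=20$ and $p=1000$, where the usual estimate $2s\log(p/s)$ of $w^2$ is about 156.

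In this paper, we ask what AltMin computes when $w^2/m<n<w^2$. There are classical reasons for doubt. In seemingly unrelated regressions, likelihood methods can need more samples than two-stage estimators [8], and the likelihood can be multimodal [6]. In our range, (2) turns out to be unbounded below, so there is no MLE to converge to.

Our main result is that AltMin succeeds anyway. Write $e_{\rm orc}(N)$ for the error of the oracle $\hat\theta(\Sigma_*)$ computed from $N$ samples. With probability tending to one, for all $T\ge1$,

$$\|\hat\theta_{(T)}-\theta_*\|_2^2\ \le\ \frac{C_0}{\epsilon}\,e_{\rm orc}^2\Big(\frac n{2+\epsilon}\Big)+2^{1-T}\|\Sigma_*\|_2, \tag{4}$$

where $C_0$ is an absolute constant. This goes beyond the earlier guarantees in several ways. First, it covers every ratio $n/w^2>2/m$, whatever the condition number of $\Sigma_*$. Second, neither the number 2 nor the factor $1/\epsilon$ can be improved. Third, it remains valid while $\hat\Sigma_{(T)}$ becomes singular, and we determine up to a factor of 6 the sample size at which this happens. Finally, the independence of the initialization found in [4] ends when $n<w^2$. Random starting points still work there, but some feasible points do not.

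The setting is narrower than that of [4]. We take Gaussian designs, a convex $\mathcal R$, and $n\to\infty$ with $m$ and $\Sigma_*$ fixed. The noise needs only two moments.

Exact descriptions of iterative algorithms under Gaussian designs are known with resampling [2, 11], and without resampling for smooth, strongly convex updates [1]. Our description of one iteration uses Gordon's inequality [7] on both the primal and the dual problem, an idea due to [13, 15]. Its formula for the residual covariance is an analogue of Theorem 3.4 of Tan, Romon and Bellec [14] for the multi-task elastic net. The new difficulty is to follow infinitely many iterations, during which the weight matrices become arbitrarily ill-conditioned.

Section 2 outlines the argument, Section 3 states the guarantees, Section 4 gives two examples, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Strategy to Handle Covariance Collapse

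The analysis in [4] alternates two implications: an accurate $\theta$ gives an accurate $\Sigma$, and conversely. The first one fails when $n<w^2$. A weighted fit shrinks the residuals most in the directions of $\mathbb R^m$ with the largest weight. The next $\Sigma$-step mistakes this for low noise and raises those weights again. Some directions may end up fitted exactly, which we call *collapse*.

We therefore follow a *leverage matrix* $0\preceq H\preceq I$ in place of $\Sigma$. Its trace is $\gamma=\lim w^2/n$, and a collapsed direction has leverage one. The squared error is asymptotically $\operatorname{Tr}(H\Sigma_*H)/\operatorname{Tr}(H-H^2)$. Collapse is thus harmless if it occurs in low-noise directions and leaves enough leverage on the others.

The number 2 has an informal explanation. Suppose that $m'$ directions have low noise, that about $\gamma$ of them are collapsing, and that each of the others has a small leverage $\beta$. A direction can collapse only if its leverage is already within about $\beta$ of one. The collapse therefore takes at most $\gamma\beta$ from a reserve of $(m'-\gamma)\beta$, and the reserve survives when $m'>2\gamma$.

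The proof has three steps. We describe one iteration with an error that stays relatively small in collapsing directions. We show that these errors never accumulate into a rotation of $H$ away from the eigenvectors of $\Sigma_*$. We then make the reserve argument precise for the eigenvalues of $H$.

## 3 Statistical Guarantees without a Maximum Likelihood Estimator

### 3.1 Preliminaries

The Gaussian width of $\mathcal A\subseteq\mathbb R^p$ is $w(\mathcal A)=\mathbb E\sup_{u\in\mathcal A}\langle g,u\rangle$ with $g\sim N(0,I)$. Put $\mathcal K=\mathcal R-\theta_*$ and $\mathcal C=\operatorname{cone}(\mathcal K)\cap\mathbb S^{p-1}$, and let $\mathbb B$ be the unit ball. We let $n\to\infty$, with $p$, $\theta_*$ and $f$ depending on $n$.

**(A1)** The entries of $X_1,\dots,X_n$ are i.i.d. $N(0,1)$, and $m$ is fixed.

**(A2)** The noises are i.i.d. from a fixed centered distribution, independent of the designs. The eigenvalues of $\Sigma_*$ are $0<\sigma_1\le\dots\le\sigma_m$.

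**(A3)** $\mathcal K$ is closed and convex, $w^2(\mathcal C)/n\to\gamma\in(0,m)$, and $w(\mathcal K\cap e\mathbb B)/\sqrt n\to e\sqrt\gamma$ for every fixed $e>0$.

**Remark:** The last condition is automatic when $\mathcal K$ is a cone, which includes unconstrained regression with $p/n\to\gamma$. It also holds for $f=\|\cdot\|_1$ when $\log p=o(n)$ and the nonzero entries of $\theta_*$ are bounded away from zero. Indeed, the projection of $g$ on $\operatorname{cone}(\mathcal K)$ then has entries of size at most $2\|g\|_\infty$, so its multiple of norm $e$ lies in $\mathcal K$ with probability tending to one.

**Definition 1 (leverage matrix)** For $\Sigma\succ0$, let $H(\Sigma)=c(\Sigma+cI)^{-1}$, where $c>0$ is determined by $\operatorname{Tr}H(\Sigma)=\gamma$. Further define

$$V(H)=\operatorname{Tr}(H-H^2),\qquad x(H)=\frac{\operatorname{Tr}(H\Sigma_*H)}{V(H)}. \tag{5}$$

**Definition 2 (oracle curve and effective rank)** Let $\nu(x)=\sum_{j=1}^m x/(x+\sigma_j)$, and let $x_{\rm orc}:(0,m)\to(0,\infty)$ be its inverse. The effective rank of $\Sigma_*^{-1}$ is $r_*=\sigma_1\operatorname{Tr}(\Sigma_*^{-1})\in[1,m]$.

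**Definition 3 (oblivious initialization)** An initialization is oblivious if $\hat\theta_{(0)}$ is independent of the data, with any norm, or if the first iterate is OLS, that is, $\hat\Sigma_{(1)}=I$.

"With high probability" means with probability tending to one. Every $o(1)$ is bounded in norm by a deterministic null sequence that does not depend on the iteration or on the input $\Sigma$.

### 3.2 Error Bound for Oblivious Initializations

**Lemma 1 (one iteration)** *Assume (A1)–(A3) and fix $\zeta>0$. With high probability, for every $\Sigma\succ0$ with $H=H(\Sigma)\succeq\zeta I$, a minimizer $\hat\theta(\Sigma)$ exists, and every minimizer satisfies*

$$\|\hat\theta(\Sigma)-\theta_*\|_2^2=x(H)+o(1), \tag{6}$$

$$\hat\Sigma(\hat\theta(\Sigma))=(I-H)\big(\Sigma_*+x(H)I+o(1)\big)(I-H). \tag{7}$$

**Remark:** For $\Sigma=\Sigma_*$ we have $H\Sigma_*H=c(H-H^2)$, so $x(H)=c=x_{\rm orc}(\gamma)$. Hence the oracle with $n/a$ samples has limiting squared error $x_{\rm orc}(a\gamma)$. For OLS the limit is $\frac{\gamma}{m-\gamma}\cdot\frac1m\operatorname{Tr}\Sigma_*$. The error in (7) sits between the two factors $I-H$, so the formula stays informative during collapse. These factors come from reusing the data, and would be absent on a fresh sample.

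Write $H_t=H(\hat\Sigma_{(t)})$ and $x_t=x(H_t)$. Let $h_1(t)\ge\dots\ge h_m(t)$ be the eigenvalues of $H_t$, and let $c_t$ be the constant $c$ belonging to $\hat\Sigma_{(t+1)}$.

**Lemma 2 (eigenvalue recursion at all times)** *Assume (A1)–(A3) and an oblivious initialization. Fix $M$, and let $T_M\le\infty$ be the first $t\ge1$ with $x_t>M$. With high probability,*

$$h_j(t+1)=\frac{c_t}{c_t+(1-h_j(t))^2(\sigma_j+x_t)}+o(1)\qquad\text{for all } t<T_M, \tag{8}$$

$$x_t=\frac{\sum_j\sigma_jh_j(t)^2}{\sum_jh_j(t)(1-h_j(t))}+o(1)\qquad\text{for all } t\le T_M. \tag{9}$$

An analysis of this recursion gives the main theorem.

**Theorem 1 (error bound for AltMin)** *Assume (A1)–(A3) and an oblivious initialization. Let $\epsilon\in(0,1]$ satisfy $(2+\epsilon)\gamma<m$. With high probability, all iterates are well defined and, for all $T\ge1$ simultaneously,*

$$\|\hat\theta_{(T)}-\theta_*\|_2^2\le\frac{C_0}{\epsilon}\,x_{\rm orc}\big((2+\epsilon)\gamma\big)+2^{1-T}\sigma_m. \tag{10}$$

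*The constant $C_0$ is absolute. In particular, it does not depend on $m$, $\gamma$ or $\Sigma_*$.*

**Remark:** We have $\nu(x)\ge x\operatorname{Tr}(\Sigma_*^{-1})/2$ for $x\le\sigma_1$. So if $\gamma\le r_*/6$, the first term with $\epsilon=1$ is at most $6C_0\gamma/\operatorname{Tr}(\Sigma_*^{-1})$. This is the oracle rate of [4], now obtained from $n\approx6w^2/r_*$ samples. We have not tried to make $C_0$ small.

**Theorem 2 (sharpness)** *Let $k\ge17$, $m=2k+1$, $\gamma=k+2/k$ and $\epsilon=1/(4k)$. Let $\Sigma_*$ have $k$ eigenvalues equal to $1/2$ and $k+1$ equal to $1$. Assume (A1)–(A3) and start from OLS. There is $T_0=T_0(k)$ such that, with high probability, for all $T\ge T_0$,*

$$\|\hat\theta_{(T)}-\theta_*\|_2^2\ \ge\ \frac{k^2}5\ \ge\ \frac1{100\,\epsilon}\,x_{\rm orc}\big((2+\epsilon)\gamma\big). \tag{11}$$

**Remark:** Since $x_{\rm orc}$ is increasing, no absolute constant times $x_{\rm orc}(2\gamma)$ can replace the first term of (10). In this example the condition number is 2 and OLS has limiting squared error below 1. Iterating makes the error worse by a factor of order $m^2$.

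### 3.3 Degeneracy and Bad Initializations

The next two theorems show that Theorem 1 is explained neither by the MLE nor by accurate estimation of $\Sigma_*$.

**Theorem 3 (no MLE, and bad initializations)** *Assume (A1)–(A3) with $\gamma>1$. With high probability, the objective (2) is unbounded below. If $\gamma$ is not an integer, then with high probability there is also a data-dependent $\hat\theta_{(0)}\in\mathcal R$ for which $\|\hat\theta_{(T)}-\theta_*\|_2^2\ge\sigma_m$ for all $T$.*

**Theorem 4 (onset of collapse)** *Assume (A1)–(A3) with $\gamma<m/2$, and an oblivious initialization. The following hold with high probability.*

*(i) If $\gamma<r_*/6$, then $\hat\Sigma_{(T)}\succeq\sigma_1I/5$ for all $T\ge2$.*

*(ii) If $\gamma\ge r_*$, then $\lambda_{\min}(\hat\Sigma_{(T)})\to0$ doubly exponentially fast as $T\to\infty$.*

## 4 Examples

First let $\Sigma_*$ have the eigenvalues $s/k$, $s$ and $1$, with multiplicities $1$, $k$ and $k$, where $s<1$. Then $r_*=2+s$ and $\nu(s)\ge k/2$. For a non-integer $\gamma\in[3,k/6]$, the MLE does not exist and the covariance iterates collapse. Still, AltMin from a random start settles at squared error $O(s)$. As $s\to0$, the error of OLS stays bounded away from zero, and that of a badly initialized AltMin stays at least 1.

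Next take the covariance used in the experiments of [4], which has $m/2$ diagonal blocks $\left[\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right]$ with $0<a<1$. Let $\gamma=m/2$, the boundary of Theorem 1. The two distinct leverages sum to one. Writing $\omega_t$ for their ratio and starting from OLS, Lemma 1 gives, for each fixed $t$, the limits

$$\omega_1=1,\qquad x_t=\frac12\Big[(1-a)\omega_t+\frac{1+a}{\omega_t}\Big],\qquad \omega_{t+1}=\omega_t\sqrt{\frac{1+a+x_t}{1-a+x_t}}.$$

Hence $\omega_t\to\infty$ and $x_{t+1}-x_t\to a$. For $a=0.9$ the oracle has squared error $\sqrt{1-a^2}\approx0.44$, and the recursion evaluates as follows.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| $x_t$ | 1.00 | 0.67 | 0.47 | 0.46 | 0.70 | 1.17 | 2.47 | 3.98 |

AltMin nearly reaches the oracle, after which its limiting squared error grows linearly.

## 5 Conclusions

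Down to $n\approx2w^2/m$, AltMin estimates the coefficients well even when its objective has no minimizer and its covariance estimate degenerates. In the worst case, its price relative to the oracle is a constant factor in the error and just over half of the sample. We have not obtained rates in $n$, and the cases of growing $m$, non-Gaussian designs and non-convex constraints remain open.

## References

[1] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

[2] K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Annals of Statistics*, 2023.

[3] S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. *NeurIPS*, 2017.

[4] S. Chen and A. Banerjee. An improved analysis of alternating minimization for structured multi-response regression. *NeurIPS*, 2018.

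[5] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 1970.

[6] M. Drton and T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 2004.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[8] W. E. Griffiths, C. L. Skeels and D. Chotikapanich. Sample size requirements for estimation in SUR models. Working Paper 794, University of Melbourne, 2001.

[9] W. Ha and R. F. Barber. Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451, 2017.

[10] P. Jain and A. Tewari. Alternating minimization for regression problems with vector-valued outputs. *NeurIPS*, 2015.

[11] C. Kaushik, J. Romberg and V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769, 2024.

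[12] W. Oberhofer and J. Kmenta. A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica*, 1974.

[13] M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.

[14] K. Tan, G. Romon and P. C. Bellec. Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256, 2022.

[15] C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

---

# Supplementary Material

## 1 Preliminaries

We use Gordon's inequality in the form of [15, Theorem II.1(i)], which needs no convexity.

**Theorem S.1** *Let the matrix $A$ and the vectors $g,g'$ have i.i.d. $N(0,1)$ entries. For compact sets $\mathcal U,\mathcal V$, a continuous $\psi$ and $z\in\mathbb R$,*

$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ v^TAu+\psi(u,v)<z\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ \|u\|\langle g,v\rangle+\|v\|\langle g',u\rangle+\psi(u,v)\le z\Big).$$

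We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\lambda_j$ for eigenvalues in increasing order. For $0\preceq B\preceq I$ and $D\succ0$, the Courant–Fischer theorem gives

$$\lambda_1(D)\lambda_j(B)^2\le\lambda_j(BDB)\le\min\{\|D\|\lambda_j(B)^2,\ \lambda_j(D)\}. \tag{S.1}$$

Orthogonal projectors $P,P'$ of equal rank satisfy $\|P'-P\|=\|(I-P')P\|$.

Let $E$ and $\mathcal Xu$ be the $n\times m$ matrices with rows $\eta_i^T/\sqrt n$ and $(X_iu)^T/\sqrt n$. Put $R(u)=E-\mathcal Xu$, so that $\hat\Sigma(\theta_*+u)=R(u)^TR(u)$.

Unless called absolute, constants may depend on $m,\Sigma_*,\gamma,\epsilon,\zeta$ and $M$, but never on $n$ or $t$. Inequalities are asserted for all large $n$.

## 2 Deterministic Analysis

**Definition S.1 (regular data)** The data are $\delta$-regular if the following two conditions hold.

**(P)** For all $u\in\mathcal K$ and all $\delta I\preceq H\prec I$ of any trace, with $\Omega=H(I-H)^{-1}$,

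$$\operatorname{Tr}\big(R(u)\Omega R(u)^T\big)\ge\operatorname{Tr}(H\Sigma_*)+(\operatorname{Tr}H-\gamma)\|u\|^2-\delta(1+\|u\|^2).$$

**(D)** For all $Z\in\mathbb R^{n\times m}$ and $e\in[\delta,1/\delta]$,

$$\inf_{u\in\mathcal K}\langle Z,R(u)\rangle\le\big\|Z(\Sigma_*+e^2I)^{1/2}\big\|_*-(e\sqrt\gamma-\delta)\|Z\|_F.$$

Throughout this section, the data are $\delta_n$-regular with $\delta_n\to0$.

### 2.1 One Iteration

**Lemma S.1** *The conclusions of Lemma 1 hold.*

*Proof:* Put $B=I-H$, $V=V(H)$, $x=x(H)$ and $D=\Sigma_*+xI$. Then $V\ge\zeta(m-\gamma)$, and $x$ lies between two positive constants. The matrix $\Omega=HB^{-1}$ is a multiple of $\Sigma^{-1}$, so the $\theta$-step minimizes $v(u)=\operatorname{Tr}(R(u)\Omega R(u)^T)$ over $\mathcal K$.

Replacing $\Omega$ by $(1+\lambda)\Omega$ replaces $H$ by $H+\lambda HB(I+\lambda H)^{-1}$. For $|\lambda|\le1/2$, condition (P) therefore gives

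$$(1+\lambda)v(u)\ge\operatorname{Tr}(H\Sigma_*)+\lambda\big[\operatorname{Tr}(HB\Sigma_*)+V\|u\|^2\big]-\big(O(\lambda^2)+o(1)\big)(1+\|u\|^2). \tag{S.2}$$

A small fixed $\lambda>0$ shows that $v$ is coercive on $\mathcal K$, so minimizers exist. Let $u$ be one, and put $\Lambda=R(u)B^{-1}$ and $Z=R(u)\Omega=\Lambda H$. Define

$$\langle A,A'\rangle_{(1)}=\operatorname{Tr}(AHBA'^T),\qquad\langle A,A'\rangle_{(2)}=\operatorname{Tr}(AH^2A'^T).$$

The associated norms satisfy $\|A\|_{(1)}\le\|A\|_F\le\|A\|_{(2)}/\zeta$. By the polar decomposition, there is $\Lambda_0$ with $\Lambda_0^T\Lambda_0=D$ and $\langle Z,\Lambda_0\rangle=\|ZD^{1/2}\|_*$. The definition of $x$ gives

$$\|\Lambda_0\|_{(2)}^2=\gamma x,\qquad\|\Lambda_0\|_{(1)}^2=\operatorname{Tr}(H\Sigma_*)\ge\gamma\sigma_1.$$

By convexity and first-order optimality, $u$ minimizes $\langle Z,R(\cdot)\rangle$ over $\mathcal K$, with value $v(u)=\|\Lambda\|_{(1)}^2$. Write $\Lambda=\rho\tilde\Lambda$ with $\rho\ge0$ and $\|\tilde\Lambda\|_{(2)}=\|\Lambda_0\|_{(2)}$. Since $H=HB+H^2$, condition (D) with $e=\sqrt x$ becomes

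$$\|\Lambda\|_{(1)}^2-\langle\Lambda,\Lambda_0\rangle_{(1)}+\frac\rho2\|\tilde\Lambda-\Lambda_0\|_{(2)}^2\le\rho\cdot o(1). \tag{S.3}$$

The factor $\rho$ is bounded. Otherwise, along a sequence with $\rho\to\infty$, dividing (S.3) by $\rho$ would give first $\|\tilde\Lambda\|_{(1)}\to0$ and then $\tilde\Lambda-\Lambda_0\to0$. This contradicts $\|\Lambda_0\|_{(1)}^2\ge\gamma\sigma_1$.

Now (S.3) and Cauchy–Schwarz give $v(u)\le\operatorname{Tr}(H\Sigma_*)+o(1)$. Substitute this in (S.2), and use $\operatorname{Tr}(H\Sigma_*)-\operatorname{Tr}(HB\Sigma_*)=Vx$, to obtain

$$\lambda V(\|u\|^2-x)\le\big(O(\lambda^2)+o(1)\big)(1+\|u\|^2).$$

Taking $\lambda$ arbitrarily small, of both signs, proves (6).

Taking $\lambda=0$ in (S.2) now gives $\|\Lambda\|_{(1)}=\|\Lambda_0\|_{(1)}+o(1)$. The first two terms of (S.3) thus sum to at least $-o(1)$, so $\Lambda=\rho\Lambda_0+o(1)$. Comparing the norms $\|\cdot\|_{(1)}$ yields $\rho=1+o(1)$. Hence $R(u)^TR(u)=B\Lambda^T\Lambda B=B(D+o(1))B$, which is (7). ∎

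### 2.2 Alignment with the Noise Covariance

Put $B_t=I-H_t$, $b_j(t)=1-h_j(t)$, $V_t=V(H_t)$ and $D_t=\Sigma_*+x_tI$. For a given $k<m$, let $P_t$ project on eigenvectors of $B_t$ belonging to $b_1(t),\dots,b_k(t)$.

**Lemma S.2** *Suppose $\lambda_1(H_1)$ is bounded below by a positive constant. Then $H_t\succeq\zeta I$ for $t\le T_M$, for a constant $\zeta>0$. There are positive constants $c_-,c_+,K$, depending only on $\Sigma_*,\gamma,M$, such that for $t<T_M$ we have $c_t\in[c_-,c_+]$ and*

$$\hat\Sigma_{(t+1)}=B_t(D_t+o(1))B_t\succ0, \tag{S.4}$$

$$\frac{c_t}{c_t+\sigma_j+x_t+o(1)}\le h_j(t+1)\le\frac{c_t}{c_t+x_tb_j(t)^2}, \tag{S.5}$$

$$b_j(t+1)\le Kb_j(t)^2,\qquad\|P_{t+1}-P_t\|\le\frac{Kb_k(t)}{b_{k+1}(t+1)}. \tag{S.6}$$

*If $\gamma$ is not an integer, then $T_M=\infty$ for some $M=M(\Sigma_*,\gamma)$.*

*Proof:* The set of $0\preceq H\preceq I$ with $\operatorname{Tr}H=\gamma$ and $\operatorname{Tr}(H\Sigma_*H)\le MV(H)$ is compact. On it $V(H)>0$, so $\dim\ker(I-H)<\gamma$. Consider $S=(I-H)(\Sigma_*+x(H)I+\Delta)(I-H)$ with $\Delta$ symmetric and $\|\Delta\|\le\sigma_1/2$. The equation $\operatorname{Tr}\,c(S+cI)^{-1}=\gamma$ has a unique positive root, which is continuous in $(H,\Delta)$. This gives $c_-$ and $c_+$.

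The bound $H_t\succeq\zeta I$ and (S.4) follow together by induction from Lemma S.1. Since $D_t+o(1)\succeq x_tI$, (S.1) gives (S.5) and the first part of (S.6), with $K=(2\sigma_m+M)/c_-$. For the second part, $B_{t+1}=(\hat\Sigma_{(t+1)}+c_tI)^{-1}\hat\Sigma_{(t+1)}$ implies

$$b_{k+1}(t+1)\|(I-P_{t+1})P_t\|\le\|B_{t+1}P_t\|\le K\|B_tP_t\|=Kb_k(t).$$

If $\gamma$ is not an integer, no projector has trace $\gamma$. Then $V$ is bounded below, and $x$ above, on all of $\{0\preceq H\preceq I:\operatorname{Tr}H=\gamma\}$. ∎

Fix a positive constant $b_*<\min\{1/(2K),\,1-\gamma/m\}$. By (S.6), once $b_j(t)\le b_*$, it at least halves at every later step up to time $T_M$.

For the rest of this section we assume that, for some $x_0\ge0$ which may depend on $n$,

$$H_1=H(\Sigma_*+x_0I)+o(1). \tag{S.7}$$

The constant $c_0$ belonging to $\Sigma_*+x_0I$ is of order $1+x_0$. So the eigenvalues of $H_1$ are bounded away from 0 and 1, and Lemma S.2 applies.

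Let $\mathcal O$ be the compact set of matrices $0\preceq B\preceq I$ that are diagonal with nondecreasing entries in some orthonormal basis in which $\Sigma_*=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Distances are in Frobenius norm.

**Lemma S.3 (alignment)** *We have $\operatorname{dist}(B_t,\mathcal O)=o(1)$ uniformly in $t\le T_M$. Consequently (8) and (9) hold.*

*Proof:* Regard $c_t$ and $D_t$ as given, and put $\Phi_t(B)=I-c_t(c_tI+BD_tB)^{-1}$. These maps send $\mathcal O$ into itself and have uniformly bounded first and second derivatives on bounded sets of symmetric matrices. Also $B_{t+1}=\Phi_t(B_t)+o(1)$. An $o(1)$ bound on the distance at one time therefore persists for $L_n$ further steps, if $L_n\to\infty$ slowly enough.

*Step 1: no small eigenvalues.* Suppose that $A_{t+1}=\Phi_t(A_t)+o(1)$ and $(b_*/2)I\preceq A_t\preceq I$ on a time interval, and that the sequence starts within $o(1)$ of $\mathcal O$. We show that it stays within $o(1)$ of $\mathcal O$.

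Let $\bar A\in\mathcal O$ be nearest to $A_t$, at distance $\Delta$. Follow $\bar A$ through $\ell$ exact steps $\Phi_t,\Phi_{t+1},\dots$. This orbit is diagonal in one basis. For fixed $\ell$ and small $\Delta$, its entries $a_j$ are at least $b_*/4$.

Write $d_j$ for the current diagonal entries of $D$, and $s_j=a_j^2d_j$. The derivative of one step multiplies the $(j,l)$ entry of a perturbation by

$$\mu=\frac{c\,(a_jd_j+a_ld_l)}{(s_j+c)(s_l+c)}.$$

Suppose $\sigma_j<\sigma_l$, and let $g=a_l-a_j\in[0,1]$. The identity

$$s_l-s_j=g(a_jd_j+a_ld_l)+a_ja_l(\sigma_l-\sigma_j)$$

shows that the next gap satisfies $g'\ge\mu(g+\kappa_0)$, for a constant $\kappa_0>0$ independent of $\ell$. Hence, over $\ell$ steps,

$$\prod_{i=0}^{\ell-1}\mu_i\le\frac{g_\ell}{g_0+\kappa_0}\prod_{i=1}^{\ell-1}\frac{g_i}{g_i+\kappa_0}\le\frac1{\kappa_0(1+\kappa_0)^{\ell-1}}.$$

Fix $\ell$ so that this is at most $1/4$. The entries of $A_{t+\ell}$ with $\sigma_j\ne\sigma_l$ then have total norm at most $\Delta/4+O(\Delta^2)+o(1)$.

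Deleting those entries leaves a matrix between $0$ and $I$ that commutes with $\Sigma_*$. It is within $O(\Delta)+o(1)$ of the exact orbit, whose gaps $g_\ell\ge\mu_{\ell-1}\kappa_0$ are bounded below. So it belongs to $\mathcal O$. For $\Delta$ below a constant we obtain $\operatorname{dist}(A_{t+\ell},\mathcal O)\le\Delta/2+o(1)$, which proves the claim.

*Step 2: collapsing directions.* The number of $b_j(t)$ that are at most $b_*$ is nondecreasing in $t$ and less than $m$. It divides time into at most $m$ epochs. It suffices to carry an $o(1)$ bound from the first time $s$ of an epoch through that epoch. Let $k$ be the number in question.

The bound holds up to time $s'=s+L_n$. For $t\ge s'$ in the epoch, we have $b_k(t)\le2^{-(t-s)}$ and $b_{k+1}(t)>b_*$. Summing (S.6) gives $P_t=P_{s'}+o(1)$.

Choose a basis, as in the definition of $\mathcal O$, for a point of $\mathcal O$ nearest to $B_{s'}$. By the spectral gap and continuity of spectral projectors [5], $P_{s'}$ is within $o(1)$ of the projector on the first $k$ basis vectors. Thus $B_t=(0\oplus A_t)+o(1)$ uniformly in these $t$, where $A_t$ is the lower right block. These blocks satisfy the hypotheses of Step 1 for $\operatorname{diag}(\sigma_{k+1},\dots,\sigma_m)$, which completes the epoch. If $k=0$, Step 1 applies directly.

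Finally, (8) and (9) follow by replacing $B_t$ with a nearest point of $\mathcal O$, using Weyl's inequality and $V_t\ge\zeta(m-\gamma)$. ∎

### 2.3 Bounding the Error

Let $\bar x=x_{\rm orc}((2+\epsilon)\gamma)$, and fix $\sigma_0\in[2\bar x,3\bar x]$ that is not an eigenvalue of $\Sigma_*$. Call $j\in\{1,\dots,m\}$ *quiet* if $\sigma_j<\sigma_0$, and *noisy* otherwise. With $\omega_j=h_j/b_j$, define

$$N_t=\sum_{j\text{ quiet}}\sigma_jh_j(t)^2,\qquad Q_t=\frac{N_t}{V_t},\qquad\tau_t=\max_{j\text{ noisy}}\sigma_j\omega_j(t),$$

where an empty maximum is zero. By (9),

$$Q_t-o(1)\le x_t\le Q_t+\tau_t+o(1). \tag{S.8}$$

We compare each direction with a fictitious one of variance $\sigma_0$, which does not enter any sum over $j$. Its leverage is defined by

$$h_0(1)=\frac{c_0}{c_0+\sigma_0+x_0},\qquad h_0(t+1)=\frac{c_t}{c_t+b_0(t)^2(\sigma_0+x_t)},$$

with $b_0=1-h_0$ and $\omega_0=h_0/b_0$. It is bounded below by a positive constant.

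**Lemma S.4 (noisy directions)** *For $t\le T_M$ we have $h_0(t)\le1/2$, and $h_j(t)\le h_0(t)+o(1)$ for noisy $j$. If $Q_t\le\bar Q$ for all $t\le T_M$, then $\tau_t\le\sigma_0+\bar Q+2^{1-t}\sigma_m+o(1)$.*

*Proof:* We show by induction that $h_0\le1/2$, that $h_j\ge h_0-o(1)$ for quiet $j$, and that $h_j\le h_0+o(1)$ for noisy $j$.

Assume this at time $t$. Since $b_0\ge1/2$ and $\sigma_j\ne\sigma_0$, the number $b_j^2(\sigma_j+x_t)$ is below $b_0^2(\sigma_0+x_t)$ by a constant for quiet $j$, and above it by a constant for noisy $j$. By (8), both comparisons hold at time $t+1$ with no error term, so errors do not accumulate.

Suppose that $h_0(t+1)>1/2$. Then every quiet leverage exceeds $1/2$, and $c_t>(\sigma_0+x_t)/4$. For noisy $j$ it follows that

$$h_j(t+1)+o(1)\ge\frac{c_t}{c_t+\sigma_j+x_t}\ge\frac1{1+4\sigma_j/\sigma_0}\ge\frac12\cdot\frac{\bar x}{\bar x+\sigma_j}.$$

Summing over all $j$ gives $\gamma+o(1)\ge\nu(\bar x)/2=(1+\epsilon/2)\gamma$, a contradiction. At $t=1$ the comparisons follow from (S.7), and the same calculation with $c_0,x_0$ gives $h_0(1)\le1/2$.

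Now let $\Theta_t=\tau_t/\omega_0(t)\ge\tau_t$. For noisy $j$ we have $\sigma_j/b_j\le\sigma_j+\tau_t$ and $b_0\le b_j+o(1)$. Also, $(\sigma_0+x)/(\sigma_j+x)$ increases in $x$. So (8) and (S.8) give

$$\frac{\sigma_j\omega_j(t+1)}{\omega_0(t+1)}=\frac{\sigma_jb_0^2(\sigma_0+x_t)}{b_j^2(\sigma_j+x_t)}+o(1)\le b_0(\sigma_j+\tau_t)\frac{\sigma_0+Q_t+\tau_t}{\sigma_j+Q_t+\tau_t}+o(1).$$

As $b_0\tau_t=h_0\Theta_t$, we obtain

$$\Theta_{t+1}\le h_0(t)\Theta_t+(1-h_0(t))(\sigma_0+\bar Q)+o(1).$$

The result follows from $h_0\le1/2$ and $\Theta_1\le\sigma_m+o(1)$. ∎

**Lemma S.5 (quiet directions)** *For an absolute constant $C_1$, we have $Q_t\le C_1\sigma_0/\epsilon$ for all $t\le T_M$.*

*Proof:* Put $\kappa=\min\{1,\ \nu(\sigma_0)/\gamma-2\}\ge\epsilon$. Since $\nu(\sigma_0/2)\ge2\gamma$,

$$\nu(\sigma_0)-2\gamma\ge\nu(\sigma_0)-\nu(\sigma_0/2)=\sum_j\frac{\sigma_0\sigma_j}{(\sigma_0+\sigma_j)(\sigma_0+2\sigma_j)}\ge\frac{N_t}{6\sigma_0}.$$

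Also $N_t\le\gamma\sigma_0$, so $N_t\le6\kappa\gamma\sigma_0$. Call $t$ *high* if $Q_t>192\sigma_0$. At a high time,

$$V_t<\kappa\gamma/32,\qquad x_t\ge\sigma_0. \tag{S.9}$$

Time 1 is not high, because (S.7) gives

$$Q_1\le\max_{j\text{ quiet}}\sigma_j\omega_j(1)\le\sigma_0\omega_0(1)+o(1)\le\sigma_0+o(1).$$

*Step 1: a lower bound on every leverage.* Let $\beta_t=c_t/\max\{x_t,\sigma_0\}$ and $q_j=\sigma_0/(\sigma_0+\sigma_j)$, so that $\sum_jq_j\ge(2+\kappa)\gamma$. By (S.5) and $c_t\ge c_-$,

$$h_j(t+1)\ge\frac{\beta_t}{1+\beta_t}\,q_j. \tag{S.10}$$

Summing shows $\beta_t\le1$. Multiplying by $b_j(t+1)$ before summing, and using $\sum_jq_jb_j\ge\sum_jq_j-\gamma\ge\gamma$, gives

$$\beta_t\gamma\le2V_{t+1}. \tag{S.11}$$

*Step 2: entering a run of high times.* Suppose $t$ is not high. For $z>0$ and $b\in[0,1]$ we have $z/(z+b^2)\le1-b+z$, since $z^2-zb(1-b)+b^2(1-b)\ge0$. So (8) gives

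$$h_j(t+1)\le h_j(t)+\frac{c_t}{\sigma_j+x_t}+o(1).$$

Put $z_j=Q_t+\sigma_j\mathbf 1\{j\text{ quiet}\}$. Then $z_j\le193\sigma_0$ and $z_j\le\sigma_j+x_t+o(1)$. Use the first bound if $x_t>\sigma_0$, and the second otherwise. In both cases $c_tz_j/(\sigma_j+x_t)\le193\beta_t\sigma_0+o(1)$. Since $\sum_jh_j^2=\gamma-V$,

$$V_{t+1}(Q_{t+1}-Q_t)=\sum_jz_j\big(h_j(t+1)^2-h_j(t)^2\big)\le386\beta_t\gamma\sigma_0+o(1).$$

By (S.11), $Q_{t+1}\le1000\sigma_0$.

*Step 3: a barrier.* Let $t$ be high, and let $s$ be the first time in its run of consecutive high times. Then $Q_s\le1000\sigma_0$, so we may assume $t>s$. Let $\beta=\max_{s\le l<t}\beta_l$, attained at $l_*$. By (S.9) and (S.11), $\beta\le\rho:=\kappa/16$. Put $\alpha=\beta(1+2\beta)<1/2$, which satisfies $\alpha(1-\alpha)\ge\beta$.

By (S.5) and (S.9), $h_j(l+1)\le\varphi(h_j(l))$ for $s\le l<t$, where $\varphi(h)=\beta/(\beta+(1-h)^2)$. The function $\varphi$ is increasing, and $\varphi(h)\le h$ on $[\alpha,1-\alpha]$. Therefore, for $s\le l\le t$,

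$$h_j(l)>1-\alpha\quad\text{or}\quad h_j(t)\le\max\{h_j(l),\alpha\}. \tag{S.12}$$

In either case $h_j(t)\le h_j(l)+\alpha$, however long the run is. Taking $l=s$ gives

$$V_s-V_t=\sum_j\big(h_j(t)^2-h_j(s)^2\big)\le2\alpha\gamma\le3\beta\gamma. \tag{S.13}$$

By (S.12) again, each $j$ has $h_j(t)\le2h_j(s)$ or $h_j(t)\le b_j(t)$. Hence

$$N_t\le4N_s+\sigma_0V_t. \tag{S.14}$$

*Step 4: the reserve survives.* Let $J=\{j:h_j(t)>1/2\}$. Then $|J|\le\gamma+2V_t\le(1+\rho)\gamma$. The total leverage is always $\gamma$, so (S.12) with $l=l_*+1$ and (S.10) give

$$2V_t\ge\sum_{j\notin J}h_j(t)\ge\sum_{j\notin J}h_j(l_*+1)-\alpha|J|\ge\beta\gamma\Big[\frac{1+\kappa-\rho}{1+\rho}-(1+2\rho)(1+\rho)\Big].$$

The bracket is at least $\kappa-7\rho\ge\kappa/2$. Thus $\beta\gamma\le4V_t/\kappa$, and (S.13) gives $V_s\le13V_t/\kappa$. By (S.14),

$$Q_t\le\frac{52\,Q_s}\kappa+\sigma_0\le\frac{52001\,\sigma_0}\epsilon.\qquad∎$$

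## 3 Probabilistic Analysis

**Lemma S.6** *Under (A1)–(A3), there is a sequence $\delta_n\to0$ such that the data are $\delta_n$-regular with high probability. An oblivious initialization satisfies (S.7) with high probability.*

*Proof:* It suffices to treat each fixed $\delta$. We apply Theorem S.1 conditionally on $E$. Let $G\in\mathbb R^{n\times m}$ and $g\in\mathbb R^p$ have i.i.d. $N(0,1/n)$ entries. The law of large numbers, Gaussian concentration and (A3) give the following limits in probability:

$$E^TE\to\Sigma_*,\quad G^TG\to I,\quad E^TG\to0,\quad\sup_{u\in\mathcal C}\langle-g,u\rangle\to\sqrt\gamma,\quad\max_{u\in\mathcal K\cap e\mathbb B}\langle g,u\rangle\to e\sqrt\gamma.$$

*Condition (P).* First fix $0\prec H\prec I$. Put $a=u/\sqrt{1+\|u\|^2}$ and $\chi=\sqrt{1-\|a\|^2}$, and let $a$ range over the closure of $\operatorname{cone}(\mathcal K)\cap\mathbb B$. After division by $1+\|u\|^2$, it suffices to show that

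$$\min_a\max_Z\ 2\langle Z,\chi E-\mathcal Xa\rangle-\operatorname{Tr}(Z\Omega^{-1}Z^T)-\chi^2\operatorname{Tr}(H\Sigma_*)-(\operatorname{Tr}H-\gamma)\|a\|^2\ \ge\ -\delta/2$$

with high probability, where $\|Z\|_F^2\le\operatorname{Tr}\Sigma_*+m$.

Theorem S.1 replaces the first term by $2\langle Z,F\rangle+2\|Z\|_F\langle g,a\rangle$, where $F=\chi E+\|a\|G$. With high probability, uniformly in $a$ and $Z$,

$$2\|Z\|_F\langle g,a\rangle\ge-\|Z\|_F^2-\gamma\|a\|^2-o(1).$$

Choose $Z=FH$. Since $I+\Omega^{-1}=H^{-1}$,

$$2\langle Z,F\rangle-\|Z\|_F^2-\operatorname{Tr}(Z\Omega^{-1}Z^T)=\operatorname{Tr}(FHF^T)=\chi^2\operatorname{Tr}(H\Sigma_*)+\|a\|^2\operatorname{Tr}H+o(1).$$

The auxiliary value is therefore at least $-o(1)$, as required.

For uniformity in $H$, take a finite $\delta'$-net of $\{\delta I\preceq H\preceq I\}$ in operator norm, with $\delta'<\delta$, and subtract $\delta'I$ from each of its points. Every admissible $H$ then has a point $0\prec H'\prec I$ in this finite set with $H-2\delta'I\preceq H'\preceq H$. The left side of (P) is monotone in $H$. The right side changes by at most $2\delta'(\operatorname{Tr}\Sigma_*+m\|u\|^2)$. A small $\delta'$ proves (P).

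*Condition (D).* Fix $e$, put $D=\Sigma_*+e^2I$, and consider

$$\min_{\|Z\|_F=1}\ \max_{u\in\mathcal K\cap e\mathbb B}\ \langle Z,\mathcal Xu-E\rangle+\|ZD^{1/2}\|_*.$$

The auxiliary objective is $\langle g,u\rangle-\langle Z,E-\|u\|G\rangle+\|ZD^{1/2}\|_*$. With high probability, $\|(E-\|u\|G)D^{-1/2}\|\le1+o(1)$ for all $\|u\|\le e$. So the last two terms sum to at least $-o(1)$, and the auxiliary value is at least $e\sqrt\gamma-o(1)$. This proves (D) for this $e$, with tolerance $\delta/2$. The right side of (D) is $2\sqrt m\|Z\|_F$-Lipschitz in $e$, so a finite net covers $[\delta,1/\delta]$.

*Initialization.* If $\hat\theta_{(0)}$ is independent of the data, put $x_0=\|\hat\theta_{(0)}-\theta_*\|^2$. The residual matrix is distributed as $E-\sqrt{x_0}\,G$, so $\hat\Sigma_{(1)}=\Sigma_*+x_0I+(1+x_0)\,o(1)$ with high probability. As $H(\cdot)$ is continuous and invariant under scaling, (S.7) follows. For OLS, take $x_0=n$. ∎

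## 4 Proofs of Lemmas 1, 2 and Theorems 1–4

We work on the event of Lemma S.6. Lemmas 1 and 2 are then Lemmas S.1 and S.3.

**Proof of Theorem 1.** Let $\bar Q=C_1\sigma_0/\epsilon$ and $M=2\bar Q+\sigma_0+\sigma_m+1$. By (S.8) and Lemmas S.4 and S.5,

$$x_t\le2\bar Q+\sigma_0+2^{1-t}\sigma_m+o(1)<M\qquad\text{for all } t\le T_M.$$

Hence $T_M=\infty$. Lemmas S.1 and S.2 show that all iterates exist and that $\|\hat\theta_{(t)}-\theta_*\|^2=x_t+o(1)$. Since $\sigma_0\le3\bar x$, this proves (10). ∎

**Proof of Theorem 2.** As $\gamma$ is not an integer, we may take $T_M=\infty$. Consider the exact map on $H$ obtained by dropping the $o(1)$ in (7). It is continuous, and it preserves the family

$$H=\operatorname{diag}\big((1-b)I_k,\ hI_{k+1}\big),\qquad h=\frac{kb+2/k}{k+1},\qquad0\le b\le1-\frac\gamma m.$$

On this family $h\le1-b$ and $h\le1/2$. OLS corresponds to the largest $b$.

The ratio $\omega_1/\omega_m=(1-b)(1-h)/(bh)$ is strictly decreasing in $b$. One step multiplies it by

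$$\frac{h(1-h)}{b(1-b)}\cdot\frac{1+x}{1/2+x}.$$

This factor exceeds one for every $b>0$. If $h\ge b$, the first fraction is at least one. If $h<b$, the first fraction is at least $k/(k+1)$, and $b>2/k$. In that case

$$x\le\max\Big\{\frac{1-b}{2b},\ \frac h{1-h}\Big\}\le\frac k4,$$

so the second fraction is at least $1+2/(k+2)>1+1/k$. Thus $b$ decreases along the exact orbit, and by continuity its limit is zero.

Choose $t_0$ at which the exact orbit has $b<b_*/2$. Applying (S.4) finitely many times gives $b_k(t_0)\le b_*$. From then on, $b_k(t)$ at least halves at every step. Since $\operatorname{Tr}H_t^2\ge k(1-b_k(t))^2$,

$$x_t\ge\frac12\cdot\frac{k(1-b_k(t))^2}{\gamma-k(1-b_k(t))^2}.$$

The right side tends to $k^2/4$ as $t\to\infty$, uniformly in large $n$. With (6), this gives the first inequality in (11).

For $k\ge17$ we have $(2+\epsilon)\gamma\le2k+1/2$. Also $\nu(4k+1)\ge m(4k+1)/(4k+2)=2k+1/2$. So $x_{\rm orc}((2+\epsilon)\gamma)\le4k+1\le5k$, which gives the second inequality. ∎

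**Proof of Theorem 3.** Let $k=\lceil\gamma\rceil-1\ge1$, and let $P$ project on $k$ leading eigenvectors of $\Sigma_*$. For $\xi\in(0,1)$, put $\Sigma_\xi=\xi P+(I-P)$. With $\zeta=(\gamma-k)/(m-k)$, the trace condition gives $H(\Sigma_\xi)\succeq\zeta I$. Moreover, $I-H(\Sigma_\xi)$ is at most $\xi/\zeta$ on the range of $P$.

So (7) holds for all $\xi$ at once. For fixed large $n$, the determinant of $\hat\Sigma(\hat\theta(\Sigma_\xi))$ is positive and tends to zero with $\xi$. The objective (2) at $(\theta,\hat\Sigma(\theta))$ equals $m/2+\frac12\log|\hat\Sigma(\theta)|$, so it is unbounded below.

Now let $\gamma$ be a non-integer, fix a small $\xi$, and run the iteration from $\hat\Sigma_{(1)}=\Sigma_\xi$. Lemma S.2 applies at all times, with $K$ independent of $\xi$. We have $b_k(t)\le2^{1-t}\xi/\zeta$, while the trace condition gives $b_{k+1}(t)\ge1-\gamma/(k+1)>0$. Summing (S.6) yields $\|P_t-P\|=O(\xi)$ for all $t$. Since $H_t^2\succeq(1-b_k(t))^2P_t$,

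$$x_t\ge\frac{\operatorname{Tr}(\Sigma_*P)-O(\xi)}{\gamma-k+O(\xi)}.$$

Here $\operatorname{Tr}(\Sigma_*P)\ge\sigma_m$ and $\gamma-k<1$. For small $\xi$, the right side exceeds $\sigma_m$ by a constant. By (6), $\hat\theta(\Sigma_\xi)$ is the required initialization. ∎

**Proof of Theorem 4.** (i) We have $\nu(\sigma_1/2)\ge r_*/3>2\gamma$. So we can choose $\epsilon$ with $\bar x<\sigma_1/2$ and take $\sigma_0=2\bar x$. Every direction is then noisy, and Lemma S.4 gives $B_t\succeq(1/2-o(1))I$ for all $t$. The claim follows from (S.4).

(ii) The proof of Theorem 1 gives $T_M=\infty$. If $b_1(t)\le b_*$ at some time, the claim follows from (S.6), (S.4) and (S.1). Suppose instead that, for infinitely many $n$, some realization in our event has $b_1(t)>b_*$ for all $t$.

For such a realization, the matrices $S_t=\hat\Sigma_{(t)}$ with $t\ge2$ stay in a compact set of positive definite matrices. Optimality of the $\theta$-step gives $\operatorname{Tr}(S_t^{-1}S_{t+1})\le m$. The eigenvalues $\lambda_j$ of $S_t^{-1}S_{t+1}$ therefore satisfy

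$$0\le\sum_j(\lambda_j-1-\log\lambda_j)\le\log|S_t|-\log|S_{t+1}|.$$

The right side is summable, so $S_{t+1}-S_t\to0$ and $H_{t+1}-H_t\to0$.

Choose for each such $n$ a time with $\|H_{t+1}-H_t\|\le1/n$, and pass to a convergent subsequence in (8) and (9). With $d_j=\sigma_j+x$, the limit satisfies $1>h_1\ge\dots\ge h_m>0$ and

$$h_jb_jd_j=c,\qquad\sum_jh_j=\gamma,\qquad\sum_jh_j^2d_j=\gamma x.$$

Thus $\gamma x=c\sum_jh_j/b_j\le c\gamma/b_1$, that is, $x\le h_1d_1$. Consequently $b_1d_1\le\sigma_1$ and $c\le h_1\sigma_1$.

If $\sigma_j>\sigma_1$, then $(h_1-h_j)(1-h_1-h_j)=h_1b_1-h_jb_j>0$, so $b_j>h_1$. It follows that $h_j=c/(b_jd_j)<\sigma_1/\sigma_j$. The same inequality is trivial if $\sigma_j=\sigma_1$. Summing over $j$ gives $\gamma<r_*$, a contradiction. ∎
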